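# Stein's Phenomenon for Poisson Point Processes

Claude

*Autonomous unpublished manuscript*

**Summary.** The integral of a Hilbert space valued function against the unknown finite intensity measure of a Poisson point process is estimated with squared norm loss. In the nonparametric model, the empirical estimate is admissible if and only if the function spans at most two dimensions. If the loss is the sum of squared errors over a countable partition with at least three nonempty cells, we exhibit an admissible stepwise Bayes rule that improves on the empirical estimate. For bounded functions the improvement can be combined with smoothing. On the circle, with integrated squared error over arcs, one rule is at least as good as the empirical estimate for every sample size and every finite intensity measure. The same rule attains Pinsker's bound for the rate function in truncated squared $L^2$ loss, adaptively over Sobolev classes of rate functions bounded away from zero and infinity.

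## 1. Introduction and Preliminaries

### 1.1. Introduction

Lo (1982) showed that weighted gamma priors are conjugate for Poisson point processes. With shape $\alpha$, scale $\beta$ and observations $N_1,\dots,N_n$, the posterior mean of the intensity measure is $\beta(1+n\beta)^{-1}(\alpha+\sum N_i)$. He used it to estimate the intensity measure and its moments under quadratic losses. As $\alpha\to0$ and $\beta\to\infty$, this rule tends to the empirical intensity $n^{-1}\sum N_i$, which is also the estimate of Aalen (1978) in this model. It is natural to ask whether the limiting rule can be improved uniformly, and whether the improvement can be worth anything.

For a sample of fixed size from an arbitrary distribution, no uniform improvement exists. The empirical distribution function is admissible under integrated squared error (Cohen and Kuo (1985); see also Meeden, Ghosh and Vardeman (1985)). For three or more independent Poisson counts, on the other hand, the counts are inadmissible under the sum of squared errors (Peng (1975), Hudson (1978), Hwang (1982)). Admissible improvements are known for normalized squared error (Clevenson and Zidek (1975)). Komaki (2021) gives admissible shrinkage rules for kernel mixture models of Poisson processes under Kullback–Leibler loss. Privault and Réveillac (2009) study Stein type estimates of a scalar intensity parameter.

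These results do not cover a general quadratic loss for the process, which is not a sum over independent counts. Moreover, the covariance of the empirical estimate is unknown and may be arbitrarily close to rank one. Even for ordinary squared error and three counts, we know of no earlier explicit rule that is both admissible and better than the counts.

In Sect. 2 we prove that the critical dimension is three for every quadratic loss. In Sect. 3 we take the sum of squared errors over a partition. Reweighting the noninformative gamma posterior by an analogue of the harmonic prior of Stein (1981) then gives an admissible improvement. In Sect. 4 we prove the main result, for bounded functions. The small gain found in Sect. 2 is used to pay for the rare failures of a blockwise shrinkage rule. This yields an oracle inequality together with exact domination at every intensity measure. Blockwise shrinkage itself comes from the Gaussian theory of Efromovich and Pinsker (1984) and Cavalier and Tsybakov (2001). In Sect. 5 we apply the results to Lo's problems and to the estimation of a periodic rate function. There, adaptive smoothing with Pinsker's constant is obtained without increasing the risk over arcs at any intensity measure, smooth or not.

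### 1.2. Some Preliminaries on Risks and Poisson Integrals

Let $\mathcal X$ be a complete separable metric space, $H$ a real separable Hilbert space with norm $|\cdot|$, and $\varphi:\mathcal X\to H$ a measurable map. Write $\mu(f)=\int f\,d\mu$. Let $\Omega$ be the set of finite measures $\mu$ with $\mu(|\varphi|^2)<\infty$.

Let $N_1,\dots,N_n$ be a sample from the Poisson point process with intensity $\mu\in\Omega$. The sum $N=\sum N_i$ is sufficient, and it is Poisson with intensity $\nu=n\mu$. The loss will be convex, so we need only consider nonrandomized rules $T=T(N)$ with values in $H$. Put

$$\theta=\nu(\varphi),\qquad Y=N(\varphi),\qquad R(T,\mu)=E|T-\theta|^2 .$$

Dividing rules by $n$ and risks by $n^2$ gives the problem of estimating $\mu(\varphi)$. We call $Y$ the empirical rule. Any rule can be projected on the closed convex cone generated by $\varphi(\mathcal X)$ without increasing its loss.

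**Definition 1.1.** A rule $T$ *dominates* $T'$ on $\Omega'\subset\Omega$ if $R(T,\mu)\le R(T',\mu)$ for all $\mu\in\Omega'$. A rule is *admissible* on $\Omega'$ if no rule dominates it with strict inequality somewhere. We denote by $d(\mu)$ the dimension of the linear span of the support of $\mu\circ\varphi^{-1}$.

**Proposition 1.1.** *If $G=G(N)$ is bounded, then $R(Y+G,\mu)-R(Y,\mu)=E\Delta_G$, where*

$$\Delta_G=|G(N)|^2+2\int\langle\varphi(x),G(N)-G(N-\delta_x)\rangle\,N(dx).$$

*Proof.* Expand the square. Mecke's formula (Last and Penrose (2018), Theorem 4.1) gives $E\langle G(N),\theta\rangle=E\int\langle G(N-\delta_x),\varphi(x)\rangle N(dx)$. □

Attach independent uniform times in $[0,1]$ to the points of $N$, and let $\tilde N$ be the resulting compensated Poisson measure. The next inequality is a continuous time form of one due to Pinelis (1994).

**Proposition 1.2.** *Let $h(t,x)$ be predictable with values in a Hilbert space. Suppose that $|h|\le a$ and $\int_0^1\nu(|h(t,\cdot)|^2)\,dt\le v$. Then $M_t=\int_0^t\!\int h\,d\tilde N$ satisfies*

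$$P\{\sup_t|M_t|>\sqrt{2vL}+aL/3\}\le2e^{-L},\qquad L>0 .$$

*Proof.* Let $F(z)=\cosh(\rho|z|)$. The second derivative of $s\mapsto F(z+sh)$ is at most $\rho^2|h|^2F(z+sh)\le\rho^2|h|^2e^{\rho s|h|}F(z)$. Hence

$$F(z+h)-F(z)-\langle\nabla F(z),h\rangle\le(e^{\rho|h|}-1-\rho|h|)F(z).$$

By Itô's formula, $F(M_t)\exp\{-\int_0^t\nu(e^{\rho|h|}-1-\rho|h|)\,ds\}$ is a nonnegative supermartingale. For $0<\rho<3/a$ it follows that

$$P\{\sup_t|M_t|\ge y\}\le2\exp\Big\{-\rho y+\frac{\rho^2v}{2(1-\rho a/3)}\Big\}.$$

Optimize over $\rho$. □

## 2. The Empirical Rule

For a nonzero triple $u=(u_1,u_2,u_3)\in H^3$, define the disjoint sets

$$B_k=\Big\{x:\ 0\le\langle u_j,\varphi(x)\rangle-1_{\{j=k\}}\le\tfrac1{50}\ \text{ for }j=1,2,3\Big\},\qquad k=1,2,3 .$$

Let $X_k=N(B_k)$. Following Peng, we use the harmonic numbers $h_k=\sum_{i=1}^{X_k}1/i$. Put

$$S=10^6+|h|^2,\qquad \kappa=\Big(2\sum_j|u_j|^2\Big)^{-1},\qquad G_u=-\frac{\kappa}{S}\,1_{\{\min X_k\ge1\}}\sum_jh_ju_j .$$

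**Lemma 2.1.** *$G_u$ is bounded, and $\Delta_{G_u}\le-\kappa S^{-1}1_{\{\min X_k\ge1\}}$. If $d(\mu)\ge3$, then every dense subset of $H$ contains a triple with $\mu(B_k)>0$ for all $k$.*

*Proof.* The Cauchy–Schwarz inequality gives $|G_u|^2\le\kappa/(2S)$. If some $X_k$ is zero, then $\Delta_{G_u}=0$. Assume therefore that all $X_k\ge1$. Let

$$F_j(y)=\frac{y_j}{10^6+|y|^2},\qquad q_{jk}=X_k\{F_j(h)-F_j(h-e_k/X_k)\}.$$

Deleting a point outside the $B_k$ does not change $G_u$. Deleting a point of $B_k$ replaces $F_j(h)$ by $F_j(h-e_k/X_k)$ if $X_k\ge2$. If $X_k=1$, it replaces $F_j(h)$ by $0$, which is at most $F_j(h-e_k)$. Since $\langle u_j,\varphi\rangle\ge0$ on $B_k$, we obtain

$$\Delta_{G_u}\le\frac{\kappa}{2S}-2\kappa\sum_{j,k}a_{jk}q_{jk}.$$

Here $a_{jk}$ is the average of $\langle u_j,\varphi\rangle$ over the points of $N$ in $B_k$, so that $0\le a_{jk}-1_{\{j=k\}}\le1/50$.

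Direct differentiation gives

$$|\partial_kF_j(h)|\le1/S,\qquad \operatorname{div}F(h)\ge1/S,\qquad |\partial_k^2F_j(y)|\le14(10^6+|y|^2)^{-3/2}.$$

By Taylor's formula, $|q_{jk}-\partial_kF_j(h)|\le8S^{-3/2}\le0.01/S$. Consequently

$$\sum_{j,k}a_{jk}q_{jk}\ge\frac{1-0.03-9(1.01)/50}{S}\ge\frac3{4S}.$$

This proves the bound on $\Delta_{G_u}$.

If $d(\mu)\ge3$, choose linearly independent $v_1,v_2,v_3$ in the support of $\mu\circ\varphi^{-1}$. Choose $u_j^0$ with $\langle u_j^0,v_k\rangle=1_{\{j=k\}}+1/100$. For every $u$ near $u^0$, the set $B_k$ contains the inverse image of a neighbourhood of $v_k$, and so has positive measure. □

**Theorem 2.1.** (i) *There is a rule that dominates $Y$ on $\Omega$ and has strictly smaller risk at every $\mu$ with $d(\mu)\ge3$.*

(ii) *Suppose that $d(\mu)\le2$ and that $R(T,f\mu)\le R(Y,f\mu)$ for all bounded measurable $f\ge0$. Then $T=Y$ almost surely under $\mu$.*

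*Consequently, if $\Omega'\subset\Omega$ is closed under multiplication by such $f$, then $Y$ is admissible on $\Omega'$ if and only if $d(\mu)\le2$ for all $\mu\in\Omega'$.*

*Proof.* (i) Enumerate the nonzero triples $u^{(m)}$ from a countable dense subset of $H$. Choose $p_m>0$ with $\sum p_m=1$ and $\sum p_m\sup|G_{u^{(m)}}|<\infty$. By Lemma 2.1 and the convexity of the loss, the rule $Y+\sum p_mG_{u^{(m)}}$ has the required property.

(ii) This is the information inequality argument of Stein (1956); compare Brown and Hwang (1982). Every finite configuration lies in some set $\{|\varphi|\le M\}$. By restricting $\mu$ to these sets, we may assume that $\varphi$ is bounded.

Let $H'$ be the span of the support of $\mu\circ\varphi^{-1}$. The intensities $e^{\langle t,\varphi\rangle}\mu$, $t\in H'$, give an exponential family with canonical statistic $Y$. Let $G=T-Y$, and let $b(t)$ be the projection of $E_tG$ on $H'$. The risks are finite, so $b$ is smooth and $\operatorname{div}b(t)=E_t\langle G,Y-E_tY\rangle$. The hypothesis gives

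$$|b|^2+2\operatorname{div}b\le E_t|G|^2+2\operatorname{div}b\le0 .\tag{2.1}$$

Multiply by $w^2$, where $w$ is Lipschitz with compact support, and integrate by parts. The Cauchy–Schwarz inequality yields $\int w^2|b|^2\le16\int|\nabla w|^2$. Take

$$w_m(t)=\min\{1,(1-\log|t|/\log m)_+\}.\tag{2.2}$$

Then $w_m\uparrow1$, and $\int|\nabla w_m|^2\to0$ in dimensions one and two. Hence $b=0$, and (2.1) gives $G=0$ almost surely. If $d(\mu)=0$, then $Y$ has risk zero and the assertion is immediate. □

*Remark.* The theorem applies to the model $\Omega$, to its continuous measures, and to its measures dominated by a fixed measure. By (ii), a rule that dominates $Y$ on $\Omega$ must equal $Y$ on every configuration with at most two distinct points. Thus a rule that always smooths the observations cannot dominate.

## 3. The Reweighted Gamma Posterior

In this section $\{A_i\}$ is a countable measurable partition of $\mathcal X$, $H=\ell^2$, and $\varphi=e_i$ on $A_i$. Write $X_i=N(A_i)$ and $\lambda_i=\nu(A_i)$. The loss is $\sum_i(T_i-\lambda_i)^2$. In the noninformative limit of Lo's posterior, the $\lambda_i$ are independent gamma variables with shapes $X_i$. We reweight this law.

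**Definition 3.1.** For $k\ge3$ and $z\in\mathbb R^k$, put

$$S(z)=a_k+|z|^2,\qquad g(z)=S(z)^{-(k-2)/2},$$

where $a_k\ge k^2$ is a constant. For $k\le2$ put $g=1$. Suppose that $X=x$ has support $I$ of size $k$. Let $\Gamma_i$, $i\in I$, be independent gamma variables with shapes $x_i$ and scale one. Let $Z_i=1-\psi(1)+\log\Gamma_i$, where $\psi$ is the digamma function. Define

$$T_i^*(x)=\frac{E_x\{\Gamma_i\,g(Z)\}}{E_x\,g(Z)}\quad(i\in I),\qquad T_i^*(x)=0\quad(i\notin I).$$

This is the posterior mean under the improper prior $g(z)\,dz$ on the face $\{\lambda:\lambda_i>0\text{ exactly for }i\in I\}$, where $z_i=1-\psi(1)+\log\lambda_i$. In this sense $T^*$ is a stepwise Bayes rule.

**Theorem 3.1.** *If each $a_k$ exceeds a constant depending only on $k$, then $T^*$ dominates $Y$ on $\Omega$, strictly whenever at least three $\lambda_i$ are positive. Moreover, $T^*$ is admissible on $\Omega$.*

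*Proof.* Let $G=T^*-X$ and $\ell=\log g$. Subscripts on $g$ and $\ell$ denote partial derivatives. Integration by parts gives

$$E_x\{(\Gamma_i-x_i)f(Z)\}=E_x\,\partial_if(Z).\tag{3.1}$$

Hence $G=E_x(g\nabla\ell)/E_xg$ on $I$, and $|G|\le\sup|\nabla\ell|\le1$.

*Domination.* On configurations with $k\le2$ we have $\Delta_G=0$. Fix $k\ge3$, and put

$$y_i=E_xZ_i=1+\sum_{r=1}^{x_i-1}\frac1r,\qquad S=S(y).$$

Constants in $O(\cdot)$ depend only on $k$. We use three facts.

- All moments of $Z-y$ are bounded uniformly in $x$, because its cumulants are derivatives of $\psi$ at points $x_i\ge1$.
- A derivative of $g$ of order $r$ is $O(g(z)S(z)^{-r/2})$.
- The ratio $S(y+t)/S(y)$ lies between $(1+|t|)^{-2}$ and $(1+|t|)^2$.

Taylor's formula about the mean now gives $E_xg=g(y)\{1+O(S^{-1})\}$ and

$$G_i(x)=\ell_i(y)+O(S^{-3/2}),\qquad \ell_i(y)=-\frac{(k-2)y_i}{S},\qquad \ell_{ii}(y)=-\frac{k-2}{S}+\frac{2(k-2)y_i^2}{S^2}.$$

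We claim that for $i\in I$,

$$x_i\{G_i(x)-G_i(x-e_i)\}\le\ell_{ii}(y)+O(S^{-3/2}).\tag{3.2}$$

If $x_i=1$, then $G_i(x-e_i)=0$ and $y_i=1$, so (3.2) follows from the preceding display.

If $m=x_i-1\ge1$, write $E'$ for $E_{x-e_i}$. Size biasing and (3.1) give $E_xf=E'f+m^{-1}E'\partial_if$. Therefore

$$G_i(x)-G_i(x-e_i)=\frac{E'g\,E'g_{ii}-(E'g_i)^2}{m\,E'g\,E_xg}.$$

Under $E'$ the moments of $Z-y$ are still bounded. So a derivative $f$ of $g$ of order $r$ satisfies $E'f=f(y)+O(g(y)S^{-(r+1)/2})$. The last display is thus $m^{-1}\{\ell_{ii}(y)+O(S^{-3/2})\}$. Multiply by $x_i=m+1$. Since $y_i^2=O(m)$, the extra term satisfies $\ell_{ii}(y)/m\le O(S^{-2})$. This proves (3.2).

Summing over $I$, we find

$$\Delta_G\le|\nabla\ell(y)|^2+2\sum_i\ell_{ii}(y)+O(S^{-3/2})\le-\frac{(k-2)^2}{S}+O(S^{-3/2}).$$

As $S\ge a_k$, this is negative for all $x$ once $a_k$ is large. Proposition 1.1 gives the first assertion.

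*Admissibility.* We use the method of Brown and Hwang (1982) on one face at a time. Let $T'$ dominate $T^*$. Fix the conditional distributions of $\mu$ within the cells of positive mass, and vary only the masses of these cells. In this submodel $X$ is sufficient. It is enough to show that

$$D(x)=E(T'\mid X=x)-T^*(x)$$

vanishes, because domination then forces the conditional variance of $T'$ to vanish as well.

We use induction on the size of the support $I$ of $x$. For empty $I$, take $\lambda=0$. For general $I$, take $\lambda$ in the corresponding face, and let $p_\lambda(x)$ be the Poisson probabilities. By the induction hypothesis,

$$\sum_xp_\lambda(x)\{|D(x)|^2+2\langle D(x),T^*(x)-\lambda\rangle\}\le0,$$

where from now on sums are over the $x$ with support exactly $I$.

Integrate against $w^2g\,dz$, where $w=w_m$ is given by (2.2) on $\mathbb R^k$. The risks are bounded on the support of $w$, which justifies interchanging sum and integral. Note that $p_\lambda(x)\,dz$ is $\omega(x)=\prod_{i\in I}x_i^{-1}$ times the law of $Z$. By (3.1),

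$$E_x\{(T^*-\Gamma)w^2g\}=E_x\{w^2g(G-\nabla\ell)\}-2E_x(wg\nabla w).$$

The Cauchy–Schwarz inequality and $\sum_xp_\lambda(x)\le1$ now give

$$\Big(\sum_x\omega\,E_x(w^2g)|D|^2\Big)^{1/2}\le2\Big(\sum_x\omega\,\frac{|E_x\{w^2g(G-\nabla\ell)\}|^2}{E_x(w^2g)}\Big)^{1/2}+4\Big(\int g|\nabla w|^2\Big)^{1/2}.\tag{3.3}$$

The last integral is $O(1/\log m)$. The sum on the right is zero if $k\le2$.

For $k\ge3$, each term of that sum tends to zero as $m\to\infty$, since $E_x\{g(G-\nabla\ell)\}=0$. Each term is also at most

$$\omega\,E_x\{g|G-\nabla\ell|^2\}\le\omega\,E_x\{g(Z)|\nabla\ell(y)-\nabla\ell(Z)|^2\}=O\big(\omega\,S^{-(k+2)/2}\big).$$

The number $\omega(x)$ is the volume of the cell at $y$ in the grid of possible values of $y$, and these cells have bounded diameter. So the bounds are summable, by comparison with $\int_{\mathbb R^k}S(z)^{-(k+2)/2}dz$. By dominated convergence, the right side of (3.3) tends to zero. Since $w_m\uparrow1$, we conclude that $D=0$. □

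## 4. The Smoothing Rule

We return to a general $\varphi$, now with $|\varphi|\le1$. Fix a triple $u$, with sets $B_k$ and correction $G_u$ as in Sect. 2. Let $P_1,\dots,P_J$, $J\le n$, be mutually orthogonal projections of $H$ that annihilate $u_1,u_2,u_3$. They may depend on $n$ and may have infinite rank. We call their ranges *blocks*.

Put $\varphi_j=P_j\varphi$ and $b_j=\sup|\varphi_j|$, discarding blocks with $b_j=0$. Let

$$\theta_j=\nu(\varphi_j),\qquad V_j=\nu(|\varphi_j|^2),\qquad \Sigma_j=\nu(\varphi_j\otimes\varphi_j).$$

Let $Y_j,\hat V_j,\hat\Sigma_j$ be the same quantities with $N$ in place of $\nu$, and let $\xi_j=Y_j-\theta_j$. When $V_j>0$, the smallest risk of a constant multiple of $Y_j$ is

$$r_j=\min_{0\le c\le1}\{c^2|\theta_j|^2+(1-c)^2V_j\}=\frac{|\theta_j|^2V_j}{|\theta_j|^2+V_j}.\tag{4.1}$$

Set $L=\lceil A\log(en)\rceil$ and $\varepsilon=1/L$, where $A$ is a large constant.

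**Definition 4.1.** Block $j$ is *regular* at $\mu$ if $V_j\ge2L^{14}(\|\Sigma_j\|_{\rm op}+b_j^2)$. It is *accepted* if $b_j^2\le\varepsilon^{14}\hat V_j$ and $\|\hat\Sigma_j\|_{\rm HS}\le\varepsilon^6\hat V_j$. For an accepted block put

$$c_j=\begin{cases}1,&|Y_j|^2\le(1+\varepsilon)\hat V_j,\\ \hat V_j/|Y_j|^2,&(1+\varepsilon)\hat V_j<|Y_j|^2\le\hat V_j/\varepsilon,\\ 0,&|Y_j|^2>\hat V_j/\varepsilon.\end{cases}$$

For the other blocks put $c_j=0$. With $\mathcal E=\{N(\mathcal X)\le n^2,\ \min_kN(B_k)\ge L\}$, define

$$T_n=Y+G_u-1_{\mathcal E}\sum_jc_jY_j .$$

We first show that, whatever the intensity, shrinking an accepted block is very unlikely to increase the loss.

**Lemma 4.1.** *Let $A$ exceed an absolute constant. For every finite $\mu$ there is an event $\mathcal G$ with $P(\mathcal G^c)\le10Je^{-L}$ on which the following hold, with absolute constants.*

(a) *For every $j$, $|\xi_j-c_jY_j|^2\le|\xi_j|^2$.*

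(b) *For every regular $j$, $|\xi_j|^2=V_j\{1+O(\varepsilon^2)\}$ and $|\xi_j-c_jY_j|^2\le(1+C\varepsilon)r_j$. If also $|\theta_j|^2\le\varepsilon V_j/2$, then $c_j=1$.*

*Proof.* Drop the index $j$, and put

$$\eta_1=b\sqrt{2LV}+Lb^2/3,\qquad \eta_2=\sqrt{2L\|\Sigma\|_{\rm op}}+Lb/3,\qquad \eta_3=\sqrt{2LV}+Lb/3 .$$

Let $\xi_t=\int_0^t\!\int\varphi\,d\tilde N$. Apply Proposition 1.2 to the five integrands

$$|\varphi|^2,\qquad\varphi\otimes\varphi,\qquad\langle\theta,\varphi\rangle,\qquad\varphi,\qquad\langle\xi_{t-},\varphi\rangle1_{\{|\xi_{t-}|\le\eta_3\}} .$$

Itô's formula gives $|\xi|^2-\hat V=2\iint\langle\xi_{t-},\varphi\rangle\,d\tilde N$. So, outside an event of probability at most $10e^{-L}$,

$$|\hat V-V|\le\eta_1,\quad\|\hat\Sigma-\Sigma\|_{\rm HS}\le\eta_1,\quad|\langle\theta,\xi\rangle|\le|\theta|\eta_2,\quad\big||\xi|^2-\hat V\big|\le2\eta_2\eta_3 .\tag{4.2}$$

Let $\mathcal G$ be the event that (4.2) holds in every block. We work on $\mathcal G$.

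A regular block has $\eta_1\le2\varepsilon^{13/2}V$ and $\|\Sigma\|_{\rm HS}\le(V\|\Sigma\|_{\rm op})^{1/2}\le\varepsilon^7V$. It is therefore accepted when $\varepsilon$ is small. Assertion (a) is trivial for a block that is not accepted. It remains to treat accepted blocks.

Acceptance implies $\eta_1\le\varepsilon^6(V+\hat V)$. By (4.2), $\hat V=V\{1+O(\varepsilon^6)\}$ and $\|\Sigma\|_{\rm op}\le\|\Sigma\|_{\rm HS}=O(\varepsilon^6V)$. Hence $\eta_2=O(\varepsilon^{5/2}\sqrt V)$ and $\eta_3=O(\varepsilon^{-1/2}\sqrt V)$. Using (4.2) again,

$$|\xi|^2=V\{1+O(\varepsilon^2)\},\qquad|Y|^2=(|\theta|^2+V)\{1+O(\varepsilon^2)\}.\tag{4.3}$$

If $c>0$, then $|\theta|^2\le2V/\varepsilon$, so that $\langle Y,\xi\rangle=V\{1+O(\varepsilon^2)\}$. Also $c|Y|^2\le(1+\varepsilon)\hat V$. Assertion (a) now follows from

$$|\xi-cY|^2=|\xi|^2-c\{2\langle Y,\xi\rangle-c|Y|^2\}.\tag{4.4}$$

For (b), apply (4.3) in each of the three cases of Definition 4.1.

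- In the first case, $|\theta|^2\le2\varepsilon V$. The loss is $|\theta|^2\le(1+2\varepsilon)r$.
- In the second case, $|\theta|^2\ge\varepsilon V/2$, so $r\ge\varepsilon V/3$. By (4.4), the loss is $r+O(\varepsilon^2V)=r\{1+O(\varepsilon)\}$.
- In the third case, $|\theta|^2\ge V/(2\varepsilon)$, so $V\le(1+2\varepsilon)r$. The loss is $|\xi|^2$.

Finally, $|\theta|^2\le\varepsilon V/2$ forces the first case. □

**Theorem 4.1.** *Let $|\varphi|\le1$, and let $A$ exceed a constant depending only on $u$. The following hold for every $n\ge1$, with an absolute constant $C$.*

(i) *For every finite measure $\mu$, $R(T_n,\mu)\le R(Y,\mu)$. The inequality is strict if $\mu(B_k)>0$ for all $k$.*

(ii) *If $\mu(\mathcal X)\le n/4$ and $n\mu(B_k)\ge4L$ for all $k$, then*

$$R(T_n,\mu)\le R(Y,\mu)-\sum_{j\ {\rm regular}}(V_j-r_j-C\varepsilon V_j)_+ .$$

(iii) *Under the conditions of* (ii), *with probability at least $1-n^{-10}$, every regular block satisfies*

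$$|P_jT_n-\theta_j|^2\le(1+C\varepsilon)r_j,$$

*and every regular block with $|\theta_j|^2\le\varepsilon V_j/2$ has $P_jT_n=0$.*

*Proof.* Since $P_jG_u=0$, we have

$$|T_n-\theta|^2=|Y+G_u-\theta|^2+1_{\mathcal E}\,U,\qquad U=\sum_j\big(|\xi_j-c_jY_j|^2-|\xi_j|^2\big).$$

On $\mathcal G$, Lemma 4.1 gives $U\le0$. Put $m=\nu(\mathcal X)$. Everywhere on $\mathcal E$,

$$U=\sum_j\{(c_j^2-2c_j)|Y_j|^2+2c_j\langle Y_j,\theta_j\rangle\}\le2|Y||\theta|\le2n^2m .$$

Let $X_k=N(B_k)$ and $p=P\{\min X_k\ge1\}$. If $p=0$, then $T_n=Y$ almost surely, so assume $p>0$. We have $h_k^2\le4X_k$ and $E(X_k\mid X_k\ge1)\le1+\nu(B_k)$. By Lemma 2.1 and Jensen's inequality, adding $G_u$ lowers the risk by at least $\kappa'p/(1+m)$, where $\kappa'=\kappa/(10^6+12)$. Therefore

$$R(T_n,\mu)-R(Y,\mu)\le-\frac{\kappa'p}{1+m}+2n^2m\,P(\mathcal E\setminus\mathcal G)+E(U1_{\mathcal E\cap\mathcal G}).\tag{4.5}$$

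We show that the middle term is at most $\kappa'p/\{2(1+m)\}$ for every $\mu$. We may assume $n^2\ge3L$, since otherwise $\mathcal E$ is empty.

First suppose that $m\ge4n^2$. Conditioning on $\min X_k\ge1$ increases $N(\mathcal X)$ stochastically. By Chernoff's bound,

$$P(\mathcal E)\le p\,P\{N(\mathcal X)\le m/4\}\le pe^{-m/3}.$$

The middle term is thus at most $m^2pe^{-m/3}/2$. Since $m\ge12A$, the claim holds for large $A$.

Next suppose that $m<4n^2$ and that $t=\nu(B_k)\le L/8$ for some $k$. For $L\ge14$,

$$\frac{P(X_k\ge L)}{P(X_k\ge1)}\le\frac{(1+t)t^{L-1}}{L!}\le\Big(\frac{et}{L-1}\Big)^{L-1}\le e^{1-L}.$$

By independence, $P(\mathcal E)\le e^{1-L}p$.

Finally, suppose that $m<4n^2$ and that all $\nu(B_k)>L/8$. Then $p\ge1/2$, and $P(\mathcal G^c)\le20ne^{-L}p$.

In the last two cases the middle term is at most $160n^5e^{-L}p$, whereas $\kappa'p/(1+m)\ge\kappa'p/(5n^2)$. Since $e^{-L}\le(en)^{-A}$, the claim holds for all $n$ when $A$ is large. This proves (i).

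Under the conditions of (ii), Chernoff's bounds give $P(X_k<L)\le e^{-4L/3}$ and $P\{N(\mathcal X)>n^2\}\le(e/4)^{n^2}$, with $n^2\ge48L$. Hence, for large $A$,

$$P\{(\mathcal E\cap\mathcal G)^c\}\le14ne^{-L}\le\min(\varepsilon,n^{-10}).$$

Lemma 4.1(b) now gives (iii). On $\mathcal G$, the two parts of that lemma give

$$U\le-\sum_{j\ {\rm regular}}(V_j-r_j-C\varepsilon V_j)_+ .$$

Insert this in (4.5), and enlarge $C$ to absorb the factor $P(\mathcal E\cap\mathcal G)\ge1-\varepsilon$. This proves (ii). □

*Remark.* The constants and the powers of $L$ were chosen to keep the proof short. They are not intended for numerical use.

## 5. Applications

*(a) Estimation of the Intensity Measure and of its Moments.* Let $\mathcal X=\mathbb R$. Lo's loss is

$$\iint_{s\le t}\{\mu(s,t]-\hat\mu(s,t]\}^2\,W(ds,dt),$$

where $W$ is a finite measure. It corresponds to $H=L^2(W)$ and $\varphi(x)(s,t)=1_{\{s<x\le t\}}$. If $W$ has a positive density, then $\varphi$ is continuous, and its values at distinct points are linearly independent. By Theorem 2.1, one rule dominates the empirical intensity and is strictly better at every $\mu$ that is not carried by two points.

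For the joint estimation of $p$ distinct moments, take $\varphi(x)=(x^{i_1},\dots,x^{i_p})$. Then $d(\mu)=p$ for every nonzero continuous $\mu\in\Omega$. So the sample moments are admissible on $\Omega$, and on its continuous measures, exactly when $p\le2$.

*(b) Estimation of a Periodic Rate Function.* Let $\mathcal X=\mathbb R/\mathbb Z$. We use the circular form of Lo's loss,

$$\int_0^1\!\!\int_0^1\{(\mu-\hat\mu)(s,s+t]\}^2\,ds\,dt .$$

By Parseval's identity we may take $H=\ell^2$, with $\varphi(x)$ having the coordinates

$$3^{-1/2},\qquad\sqrt{2w_k}\cos2\pi kx,\qquad\sqrt{2w_k}\sin2\pi kx,\qquad w_k=(2\pi^2k^2)^{-1},\ k\ge1 .$$

Thus $|\varphi|^2=1/2$. Using Lemma 2.1, choose $u$ with finitely many nonzero coordinates so that each $B_k$ has positive length. Take $A$ as in Theorem 4.1 and larger than all frequencies occurring in $u$.

Put $m_1=L^{16}$ and $m_{j+1}=\lceil(1+\varepsilon)m_j\rceil$, and let $J$ be the first index with $m_J\ge n$. Block $j<J$ consists of the frequencies $m_j\le k<m_{j+1}$. Block $J$ consists of all $k\ge m_J$.

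The rule $T_n/n$ represents a finite signed measure. Let $\hat f_n$ be its density, and set $\|\hat f_n-f\|_2=\infty$ when it has no square integrable density. For positive $\sigma,Q,\Lambda,K$, let $\mathcal F$ be the class of rate functions

$$f(x)=\Lambda+\sqrt2\sum_{k\ge1}(f_k\cos2\pi kx+f_k'\sin2\pi kx)$$

with $K^{-1}\le f\le K$ and $\sum_kk^{2\sigma}(f_k^2+f_k'^2)\le Q$.

**Proposition 5.1.** *The rule $T_n$ dominates $Y$ on all finite measures for every $n$, and it does not depend on $\sigma,Q,\Lambda,K$. For each choice of these constants, uniformly over $\mu(dx)=f(x)dx$ with $f\in\mathcal F$,*

$$E\min(1,\|\hat f_n-f\|_2^2)\le(1+o(1))\{(2\sigma+1)Q\}^{\frac1{2\sigma+1}}\Big\{\frac{2\sigma\Lambda}{(\sigma+1)n}\Big\}^{\frac{2\sigma}{2\sigma+1}},\tag{5.1}$$

$$\frac{R(T_n,\mu)}{n^2}\le\frac{\Lambda}{2n}-(1+o(1))\frac{2\sigma+1}{2\pi^2}\,Q^{-\frac1{2\sigma+1}}\Big\{\frac{2(\sigma+1)\Lambda}{\sigma(2\sigma+1)n}\Big\}^{\frac{2\sigma+2}{2\sigma+1}}.\tag{5.2}$$

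*Proof.* Domination is Theorem 4.1(i). In every block, $|\varphi_j|^2$ is constant and equals $b_j^2=2\sum w_k$, the sum being over the block. We have

$$V_j=n\Lambda b_j^2,\qquad b_j^2\ge L^{15}w_{m_j},\qquad\|\Sigma_j\|_{\rm op}\le nKw_{m_j}.$$

So for large $n$ all blocks are regular, and the conditions of Theorem 4.1(ii) hold. Let $f^{(j)}$ be the part of the Fourier series of $f$ in block $j$. Then $|\theta_j|^2\le n^2w_{m_j}\|f^{(j)}\|_2^2$.

Since $b_J^2\ge2m_Jw_{m_J}$, we have $|\theta_J|^2/V_J=O(n^{-2\sigma})$. On the event of Theorem 4.1(iii), the last block is therefore removed, and $\hat f_n$ is a trigonometric polynomial. The complement of this event and the frequencies below $m_1$ together contribute $O(L^{16}/n)$ to (5.1).

Within a block $j<J$, the weights $w_k$ vary by a factor $1+O(\varepsilon)$. Apply (4.1) with $c=\min\{1,(m_j/M)^\sigma\}$, where $M\asymp n^{1/(2\sigma+1)}$. The bias terms, including that of block $J$, sum to at most $(1+o(1))QM^{-2\sigma}$. The variance terms form a Riemann sum. The left side of (5.1) is thus at most

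$$(1+o(1))\Big\{QM^{-2\sigma}+\frac{2\Lambda M}{n}\int_0^1(1-x^\sigma)^2dx\Big\}.$$

The integral equals $2\sigma^2/\{(\sigma+1)(2\sigma+1)\}$. Minimizing over $M$ gives (5.1).

For (5.2), note that $R(Y,\mu)=n\Lambda/2$. Fix $\eta>0$, and in Theorem 4.1(ii) keep only the blocks with $m_j\ge\eta M$. For these blocks, $\sum\varepsilon V_j=o(n/M)$. By (4.1),

$$V_j-r_j\ge(2c-c^2)V_j-c^2|\theta_j|^2,\qquad0\le c\le1 .$$

Take $c=\chi(m_j/M)$, where $\chi(x)=\min(1,x^{\sigma+1})$. Summation gives

$$\frac{R(Y,\mu)-R(T_n,\mu)}{n^2}\ge\frac{\Lambda+o(1)}{\pi^2nM}\int_\eta^\infty\frac{2\chi(x)-\chi(x)^2}{x^2}\,dx-\frac{Q}{2\pi^2M^{2\sigma+2}} .$$

As $\eta\to0$, the integral tends to $2(\sigma+1)^2/\{\sigma(2\sigma+1)\}$. Maximizing over $M$ gives (5.2). □

The constant in (5.1) is the minimax constant of Pinsker (1980) for white noise of variance $\Lambda/n$. Inequality (5.2) is the corresponding second order bound, of the type introduced by Golubev and Levit (1996). For the Poisson versions of these two minimax problems, see Kutoyants (1998) and Gasparyan and Kutoyants (2015). We do not reprove the lower bounds. What Proposition 5.1 adds is that both upper bounds are attained adaptively by a rule that is never worse than the empirical one. The truncation in (5.1) cannot be removed for any such rule, by the remark after Theorem 2.1.

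*(c) Admissible Versions.* In the setting of Sect. 4, fix a finite measure $\alpha$ and consider the model $\{\mu\in\Omega:\mu\ll\alpha\}$. Let $\mathcal P_\alpha$ be the law of $N$ under $\alpha$. It dominates every law in the model.

The rules that dominate $T_n$ on this model form a nonempty convex subset of $L^2(\mathcal P_\alpha;H)$, which is closed by Fatou's lemma. This set has a unique element of smallest risk at $\alpha$. Any rule dominating that element belongs to the set, and so coincides with it almost surely. The element is therefore admissible.

Thus, on this model, there is an admissible rule satisfying the risk bounds of Theorem 4.1(i) and (ii). On the circle, with $\alpha$ equal to Lebesgue measure, it also satisfies (5.2). Unlike the rule of Sect. 3, it is not explicit. We have not found an explicit prior giving an admissible improvement for a general $\varphi$.
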